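# The Minimax Value of Cooperation in Edge Computing under Budgeted Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device offloads tasks to one of $K$ edge servers and competes with the best server list. A jammer blocks at most $d$ servers per slot, and allied devices report the risks of all but $m$ of the accessible ones. We show that, against adaptive adversaries and over long horizons $T$, the minimax regret is

$$\Theta\Big(\sqrt{(d+1)\,m\,T\,\min\{\log K,\ d+1+\log(K/m)\}}\Big).$$

Without cooperation, the regret is thus of order $(d+1)\sqrt{KT}$ up to $d=\log K$, and $\sqrt{dKT\log K}$ beyond. It first grows linearly in the number of jammed servers, although the standard upper and lower bounds both grow as the square root. The rate is attained by a new algorithm, SAVE-B, which solves at most $2^d$ convex problems of dimension at most $K$ per slot. We also determine the minimax regret when the jamming budget holds only on average. These results give the order of the value of cooperation as a ratio of minimax regrets.

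## I. Introduction

An Internet of Things device that relies on edge computing has to learn which servers are safe while a jammer cuts some of its links. Li, Chen and Giannakis [1] modeled this task as a bandit problem with sleeping arms, in which other devices supply side observations. They measured the gain from these observations by a *value of cooperation*, defined as the ratio of two regret upper bounds. Their adversarial jammer may block any number of servers, whereas a physical jammer has limited power. This raises the question studied here: how much regret does each jammed server cause, and how much of it can cooperation remove?

Regret against the best list of sleeping arms was introduced in [2]. Suppose that at most $d$ arms sleep per slot. Then only the first $d+1$ entries of a list matter, so EXP4 [3] has regret $O(\sqrt{(d+1)KT\log K})$. Playing successive bandit instances and removing the best arm after each, as in [2], gives the lower bound $\Omega(\sqrt{(d+1)KT})$. For $d=0$ the logarithm can be removed [4], which suggests that the lower bound should be tight. We show that it is not.

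Other work assumes stochastic availability [5] or permanent removals [6]. A further line bounds the number of *awake* arms and studies approximate or per-action regret [7], [8]. The optimal regret for bandits with expert advice is known [9], [10], but it concerns worst-case expert classes, and lists turn out to be easier when $d$ is small. Side observations were introduced in [11], and logarithmic factors for undirected feedback graphs were studied in [12]. To our knowledge, the dependence of the bandit regret on the number of *sleeping* arms has not been determined, with or without side observations.

The contributions are the following.

**c1)** We develop SAVE-B, which builds a server list by a regularized walk on subsets of the jammed set. Without cooperation, it improves on the order of EXP4 whenever $d=o(\log K)$.

**c2)** We prove a matching lower bound for all $K$, $d$ and $m$. Its main step uses $O(q)$ list positions to force $q^2$ separate rounds of exploration of the servers.

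**c3)** We determine the minimax regret under an average jamming budget, and the value of cooperation under both budgets.

**Notations.** $\log$ is the base-2 logarithm and $\ln$ the natural one; $\mathbb 1$ is the indicator; $(x)_+=\max\{x,0\}$. All constants in $O$, $\Omega$ and $\Theta$ are universal.

## II. Models and Problem Statements

### A. Modeling preliminaries

Consider one device and servers $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. In slot $t$ the environment chooses a jammed set $\mathcal D_t\subsetneq\mathcal K$, a side observation set $\mathcal S_t\subseteq\mathcal K$, and risks $r_t(k)$. These choices may be random and may depend on all earlier slots.

The device sees the accessible set $\mathcal K_t=\mathcal K\setminus\mathcal D_t$ and selects $a_t\in\mathcal K_t$. It then observes $\mathcal S_t$ and the risks of the servers in $\mathcal S_t\cup\{a_t\}$. Fix integers $1\le m\le K$ and $0\le d\le K-1$. We always assume the following.

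**(as1)** *$r_t(k)\in[0,1]$ and $|\mathcal K_t\setminus\mathcal S_t|\le m$ for all $t$ and $k$.*

The case $m=K$ is the problem without cooperation. The jammer obeys one of two budgets.

**(as2)** *Peak budget: $|\mathcal D_t|\le d$ for all $t$.*

**(as3)** *Average budget: $\sum_{t=1}^T|\mathcal D_t|\le dT$.*

### B. Minimax regret and the value of cooperation

A server list $\phi$ is a permutation of $\mathcal K$, and $\Phi(\mathcal K_t)$ denotes its first accessible server. We use the pseudo-regret against the best list,

$$\mathrm{Reg}_T:=\max_\phi\ \mathbb E\Big[\sum_{t=1}^T r_t(a_t)-r_t\big(\Phi(\mathcal K_t)\big)\Big].$$

Let $\mathrm{Reg}^*_T(m)$ be its infimum over algorithms of its supremum over environments, for the budget under discussion. The *minimax value of cooperation* is

$$\lambda^*:=\mathrm{Reg}^*_T(m)\big/\mathrm{Reg}^*_T(K).$$

Define

$$y:=\min\{d+1,\log K\},\qquad \Lambda:=\min\{\log K,\ d+1+\log(K/m)\}.$$

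These quantities satisfy

$$\max\{y,\log(K/m)\}\le\Lambda\le y+\log(K/m).\tag{1}$$

## III. Edge Computing under a Peak Jamming Budget

### A. SAVE-B for budgeted jamming

A list can be generated one entry at a time, stopping at the first accessible server. The state of this walk is the set $U$ of entries drawn so far. SAVE-B regularizes each step with a Tsallis entropy,

$$\psi_\theta(p)=\frac{1-\sum_k p(k)^{1-\theta}}{\theta(1-\theta)}\quad(0<\theta\le\tfrac12),\qquad \psi_0(p)=\sum_kp(k)\ln p(k).$$

Nesting regularizers in this way is the dilation of [13], used with bandit feedback in [14]. For $\theta=0$ it gives exponential weights on paths [15]. Tuning the exponent to the feedback follows [9], [12].

For $|U|\le d$ and $k\notin U$, the device keeps a cumulative estimate $\hat R_t(U,k)$, initially zero. Set $V_t(U)=0$ for $|U|=d+1$. For $|U|\le d$, define recursively

$$V_t(U)=\min_{p}\Big\{\sum_{k\notin U}p(k)\big[\hat R_{t-1}(U,k)+V_t(U\cup\{k\})\big]+\frac{\psi_\theta(p)}\eta\Big\},\tag{2}$$

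where $p$ ranges over distributions on $\mathcal K\setminus U$. The minimizer $p_t(\cdot|U)$ has full support.

The walk starts at $U=\emptyset$ and draws $k\sim p_t(\cdot|U)$. If $k$ is accessible, it is selected. Otherwise $k$ is added to $U$ and the walk continues. Let $z_t(U)$ be the probability of visiting $U\subseteq\mathcal D_t$, and $P_t(k)$ the probability of selecting $k\in\mathcal K_t$. Then $z_t(\emptyset)=1$, and

$$z_t(U)=\sum_{k\in U}z_t(U\setminus\{k\})\,p_t(k|U\setminus\{k\})\quad(U\neq\emptyset),\qquad P_t(k)=\sum_{U\subseteq\mathcal D_t}z_t(U)p_t(k|U).\tag{3}$$

For $k\in\mathcal K_t$ we use the unbiased estimator

$$\hat r_t(k)=\begin{cases}r_t(k),&k\in\mathcal S_t,\\ r_t(k)\mathbb 1(a_t=k)/P_t(k),&k\notin\mathcal S_t.\end{cases}\tag{4}$$

> **Algorithm 1: SAVE-B** (parameters $d,\theta,\eta$)
>
> For $t=1,\dots,T$:
> 1. Observe $\mathcal K_t$ and select $a_t$ by the walk.
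> 2. Receive the risks of $\mathcal S_t\cup\{a_t\}$, and form $\hat r_t$ by (3) and (4).
> 3. For every $U\subseteq\mathcal D_t$ and $k\in\mathcal K_t$, add $\hat r_t(k)$ to $\hat R(U,k)$.
> 4. Recompute (2) for all $U\subseteq\mathcal D_t$, in order of decreasing size.

**Remark 1.** If $U\not\subseteq\mathcal D_t$, no superset of $U$ is updated, so $V(U)$ does not change. Initial values depend only on $|U|$. A slot therefore requires at most $2^d$ instances of (2), which is polynomially many for $d=O(\log K)$. With unrestricted jamming, a polynomial-time no-regret algorithm would PAC-learn DNF formulas [16].

### B. Regret analysis

Let $\rho:=2^{d+1}/m$. Write $\mathbb E_t$ for expectation over $a_t$, given the past and the environment's choices in slot $t$.

**Lemma 1.** *Suppose that (as1) holds, that $|\mathcal D_t|\le d$, and that $\theta=0$ or $\rho\le1$. Then*

$$\mathbb E_t[r_t(a_t)]\le\mathbb E_t[V_{t+1}(\emptyset)-V_t(\emptyset)]+\eta m\rho^\theta.$$

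*Proof.* See Appendix A.

**Theorem 1.** *If $\rho\le1$, choose $\theta=1/(2\Lambda)$ and $\eta=2\sqrt{(d+1)\Lambda K^\theta/(m\rho^\theta T)}$. Otherwise choose $\theta=0$ and $\eta=\sqrt{(d+1)\ln K/(mT)}$. Under (as1) and (as2), SAVE-B satisfies, for every $T$,*

$$\mathrm{Reg}_T\le5\sqrt{(d+1)\,m\,\Lambda\,T}.$$

*Proof.* See Appendix A.

The budget enters this bound twice. It appears as the length $d+1$ of the walk, and inside $\Lambda$ as the logarithm of the number of reachable states. We next show that both appearances are necessary.

### C. From test plans to lower bounds

For a sequence $\phi$ of distinct servers, let $\phi[D]$ be its first entry outside $D$. A *test plan of width $n$* consists of a random such sequence $\phi$, a filtration $(\mathcal F_g)$, and finitely many *trials* $g=1,2,\dots$. Trial $g$ has:

- a jammed set $D_g$;
- a set $A_g$ of $n$ *probes*, disjoint from $D_g$;
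- bits $b_g\in\{0,1\}^{A_g}$;
- a deterministic weight $w_g$ whose reciprocal is a positive integer.

We require three properties.

**(p1)** $D_g$ and $A_g$ are $\mathcal F_{g-1}$-measurable, $b_g$ is $\mathcal F_g$-measurable, and $\phi[D_g]$ always exists.

**(p2)** Given $\mathcal F_{g-1}$, the entries of $b_g$ are independent fair bits.

**(p3)** $\mathbb P(\phi[D_g]=k\mid\mathcal F_{g-1},b_g)=w_g\,b_g(k)$ for every $k\in A_g$.

Thus the hidden list selects a probe only if its bit is 1, although the bits cannot be predicted. The *score* of a group of trials is $n\sum_g w_g$, summed over the group. Let $w_{\min}$ be the smallest weight in the plan.

**Lemma 2.** *Partition the trials of a plan of width $n\le m$ into groups with scores $W_i$. Let $T_i\ge W_i/w_{\min}^2$ and $\sum_iT_i\le T$. For every algorithm there is an environment satisfying (as1) in which*

$$\mathrm{Reg}_T\ge\frac1{288}\sum_i\sqrt{nW_iT_i}.$$

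*The trials of group $i$, with their jammed sets, occupy at most $T_i$ slots. Nothing is jammed outside the trials.*

*Proof.* See Appendix B.

The environment switches off a probe once the device has learned a little about its bit. Switching off favorable arms is used in [17] and, for realized regret, in [18]. Here every probe is also given a small surcharge, so that exploring it always has a positive expected cost. The bound then holds even if the hidden list takes part in a trial with very small probability.

**Lemma 3.** *Let $N$, $n$ and $q$ be powers of two.*

*(i) If $n\le N/2$, there is a plan of width $n$ on $N$ servers with score $\log(N/n)$, no jamming, $|\phi|=1$, and $w_{\min}\ge1/N$.*

*(ii) If $n\le N/8$ and $2^{q+2}\le N$, there is a plan of width $n$ on $N$ servers with score $q^2/2$, deterministic jammed sets of size at most $4q$, $|\phi|\le3q$, and $w_{\min}\ge N^{-q}$.*

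*Proof.* See Appendix C.

Part (ii) is the main construction. The head of the list encodes $q$ secret bits, which determine in which of $q$ rounds of tests a later entry is reached. The same secret serves $q$ different entries. It stays hidden because the jammer goes through every possible prefix, and tests the deepest list position first.

**Theorem 2.** *Let $T\ge K^{4+y/4}$. Under (as1) and (as2),*

$$\mathrm{Reg}_T^*(m)=\Theta\big(\sqrt{(d+1)\,m\,\Lambda\,T}\big).$$

*Proof.* See Appendix D.

**Remark 2.** For $m=K$ and $d+1\le\log K$, the rate is $(d+1)\sqrt{KT}$. In this range a single plan from Lemma 3 suffices in Appendix D. The lower bound therefore holds even if the whole jamming schedule is announced in advance.

Theorem 2 and (1) give the value of cooperation.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$\lambda^*=\Theta\left(\sqrt{\frac mK\Big(1+\frac{\log(K/m)}{\min\{d+1,\log K\}}\Big)}\right).$$

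Under (as1), the ratio of upper bounds in [1, Corollary 5] is at most $\sqrt{1/T+(m+1)/K}$. This expression has the order of $\lambda^*$ exactly when $d+1=\Omega(\log(K/m))$. Against weaker jammers it overstates the gain, by a factor that reaches order $\sqrt{\log K}$.

## IV. Edge Computing under an Average Jamming Budget

### A. SAVE-B for bursts

Under (as3) the jammer can save power and spend it in bursts. Let $d\ge1$ and $\kappa:=\log(2K/d)$. Run copies $i=0,\dots,\lceil\log(K/d)\rceil$ of SAVE-B. Copy $i$ uses budget $\min\{2^id,K-1\}$, exponent $\theta=0$, and stepsize $2^i\eta$, where $\eta=\sqrt{4\kappa d\ln K/(3mT)}$. Slot $t$ is handled by the first copy with $|\mathcal D_t|\le2^id$, and only that copy is updated.

### B. Performance analysis

**Theorem 3.** *Let $1\le d\le K-1$. Under (as1) and (as3), this scheme satisfies*

$$\mathrm{Reg}_T\le6\sqrt{d\,m\,T\,\log K\,\log(2K/d)}.$$

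*For $T\ge K^{7+(\log K)/4}$, the minimax regret has the same order. Consequently $\lambda^*=\Theta(\sqrt{m/K})$ for these horizons.*

*Proof.* See Appendix E.

For example, without cooperation, a jammer that blocks at most one server in every slot causes regret $\Theta(\sqrt{KT})$. A jammer that blocks one server per slot on average causes $\Theta(\sqrt{KT}\,\log K)$.

## V. Conclusions

We determined the minimax regret of server selection, up to universal constants, under peak and average jamming budgets and for every level of cooperation. Without cooperation, the dependence on a peak budget changes from linear to square-root at $d=\log K$.

The upper bounds hold for every horizon. The lower bounds need horizons that are polynomial in $K$ for a fixed peak budget and quasi-polynomial in general. They also use risks that react to the device's past selections. We do not determine the rates for shorter horizons or for oblivious risks.

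## Appendix

### A. Proofs of Lemma 1 and Theorem 1

We first recall the standard local-norm estimate. Let $F(x)=\min_p\{\langle p,x\rangle+\psi_\theta(p)/\eta\}$, with minimizer $p$ at $x$. For every vector $g\ge0$,

$$\Big(\langle p,g\rangle-\frac\eta2\sum_kp(k)^{1+\theta}g(k)^2\Big)_+\le F(x+g)-F(x)\le\langle p,g\rangle.\tag{5}$$

Nonnegativity of the difference and the upper bound are immediate. By first-order optimality of $p$, the objective for $x+g$ at any $p'$ equals

$$F(x)+\langle p,g\rangle+\sum_k\big[(p'(k)-p(k))g(k)+B_k/\eta\big].$$

Here $B_k$ is the Bregman divergence of a scalar function with second derivative $s^{-1-\theta}$. If $p'(k)\ge p(k)$, the bracket is nonnegative. Otherwise $B_k\ge(p'(k)-p(k))^2/(2p(k)^{1+\theta})$, and minimizing the resulting quadratic gives (5).

*Proof of Lemma 1.* Drop the index $t$. Put $\delta(U)=V_{t+1}(U)-V_t(U)$ and $\mathcal H=\mathcal K_t\setminus\mathcal S_t$. We have $\delta(U)=0$ for $U\not\subseteq\mathcal D$. For $U\subseteq\mathcal D$, the bracket in (2) therefore increases by

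$$g_U(k)=\begin{cases}\hat r(k),&k\in\mathcal K_t,\\ \delta(U\cup\{k\}),&k\in\mathcal D\setminus U.\end{cases}$$

Suppose first that $\theta=0$. Then $e^{-\eta\delta(U)}=\sum_kp(k|U)e^{-\eta g_U(k)}$, which unrolls to $e^{-\eta\delta(\emptyset)}=\sum_kP(k)e^{-\eta\hat r(k)}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\ln x\le x-1$, we obtain

$$\delta(\emptyset)\ge\sum_kP(k)\hat r(k)-\frac\eta2\sum_kP(k)\hat r(k)^2.$$

The last sum has expectation at most $m+1\le2m$, which proves this case.

Now let $\theta>0$ and $\rho\le1$. Let $P(k|U)$ be the probability that a walk started at $U$ selects $k$, and put $v(U)=\sum_kP(k|U)\hat r(k)$. Backward induction with (5) gives $0\le\delta(U)\le v(U)$.

Apply the lower bound in (5) at each $U\subseteq\mathcal D$, multiply by $z(U)$, and sum. By (3), the terms linear in $\delta(U)$ cancel for $U\ne\emptyset$. On jammed steps, use $p^{1+\theta}\le p$ and $\delta\le v$. This gives

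$$\delta(\emptyset)\ge\sum_kP(k)\hat r(k)-\frac\eta2(Q_1+Q_2),$$

where

$$Q_1=\sum_{U\subseteq\mathcal D}z(U)\sum_{k\in\mathcal K_t}p(k|U)^{1+\theta}\hat r(k)^2,\qquad Q_2=\sum_{\emptyset\ne U\subseteq\mathcal D}z(U)v(U)^2.$$

The servers in $\mathcal S_t$ contribute at most 1 to $Q_1$. For $k\in\mathcal H$ we have $\mathbb E_t[\hat r(k)^2]\le1/P(k)$. Hence (3) and Hölder's inequality give

$$\mathbb E_tQ_1\le1+\sum_{k\in\mathcal H}\max_{U\subseteq\mathcal D}p(k|U)^\theta\le1+m^{1-\theta}\Big(\sum_{U\subseteq\mathcal D}\sum_{k\in\mathcal H}p(k|U)\Big)^\theta\le1+m\rho^\theta.$$

Next, $\mathbb E_tv(U)\le1$. Since $z(U)P(k|U)\le P(k)$, the variance of $v(U)$ is at most

$$\sum_{k\in\mathcal H}\frac{P(k|U)^2}{P(k)}\le\frac1{z(U)}.$$

Thus $z(U)\mathbb E_t[v(U)^2]\le2$, and $\mathbb E_tQ_2\le2^{d+1}-2=m\rho-2$. As $\rho\le\rho^\theta$, we conclude that $\mathbb E_t[Q_1+Q_2]\le2m\rho^\theta$. ∎

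*Proof of Theorem 1.* Fix a list $\phi$. The regularizer vanishes at point masses. Choosing the point masses along $\phi$ in (2) gives

$$V_{T+1}(\emptyset)\le\sum_{i=1}^{d+1}\hat R_T\big(\{\phi(1),\dots,\phi(i-1)\},\phi(i)\big)=\sum_t\hat r_t(\Phi(\mathcal K_t)).$$

Also $V_1(\emptyset)\ge-(d+1)\Psi/\eta$, where $\Psi=\ln K$ for $\theta=0$ and $\Psi=K^\theta/(\theta(1-\theta))$ otherwise. Summing Lemma 1 and using unbiasedness yields

$$\mathrm{Reg}_T\le(d+1)\Psi/\eta+\eta m\rho^\theta T.$$

If $\rho>1$, then $\Lambda=\log K$, and the right side equals $2\sqrt{(d+1)mT\ln K}$.

If $\rho\le1$, then $\Lambda=\log(K\rho)\ge1$. Hence $\Psi\le4\Lambda K^\theta$ and $(K\rho)^\theta=\sqrt2$. The right side is at most $4\cdot2^{1/4}\sqrt{(d+1)m\Lambda T}$. ∎

### B. Proof of Lemma 2

Let $H_i=\sqrt{nT_i/W_i}$. For a trial $g$ in group $i$ we have $H_iw_g\ge1$. Set

$$h_g=\lfloor H_iw_g\rfloor\ge H_iw_g/2,\qquad\tau_g=h_g^2/w_g.$$

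The environment draws the plan and runs the trials in order, giving $\tau_g$ slots to trial $g$. Group $i$ takes at most $H_i^2\sum_gw_g=T_i$ slots. In any remaining slots, nothing is jammed, and all risks equal $1/2$ and are reported.

*One trial.* Drop the index $g$ and let $\epsilon=1/(4h)$. Throughout the trial, $\mathcal D_t=D$ and $\mathcal S_t=\mathcal K\setminus A$. Each probe has a counter $Z(k)$, initially zero, and is *active* while $|Z(k)|<h$.

In every slot, each active probe receives an independent sign $\xi_t(k)\in\{\pm1\}$ with mean $\epsilon(2b(k)-1)$. Its risk is

$$r_t(k)=\frac12+\frac\epsilon8-\frac{\xi_t(k)}4.$$

All other risks equal $1/2$, so (as1) holds. When the device selects an active probe $k$, the sign $\xi_t(k)$ is added to $Z(k)$. Let $L_k$ be the number of such selections, and let $f_k$ be the probability that $|Z(k)|$ reaches $h$.

*Cost to the device.* Let $\mathcal G_t$ be generated by $\mathcal F_{g-1}$, the device's random seed, all earlier trials, and its observations in this trial before slot $t$. It determines $a_t$ and the counters.

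By (p2) and Bayes' rule, the bits are independent given $\mathcal G_t$. The odds of $b(k)=1$ are $\big(\frac{1+\epsilon}{1-\epsilon}\big)^{Z(k)}$. For an active probe, therefore,

$$\big|\mathbb E[\xi_t(k)\mid\mathcal G_t]\big|=\epsilon\,\big|\tanh(Z(k)\operatorname{artanh}\epsilon)\big|\le\epsilon^2|Z(k)|\le\epsilon/4.$$

So each selection of an active probe has conditional expected risk at least $\frac12+\frac\epsilon{16}=\frac12+\frac1{64h}$. It also increases $Z(k)^2$ by at most $1+2h\epsilon/4=9/8$ in conditional expectation. Hence $h^2f_k\le\frac98\mathbb E L_k$. Summing over the slots of the trial,

$$\mathbb E\sum_t\Big(r_t(a_t)-\frac12\Big)\ge\sum_{k\in A}\frac{\mathbb EL_k}{64h}\ge\frac h{72}\sum_{k\in A}f_k.\tag{6}$$

*Gain of the hidden list.* The interaction up to the end of the trial is a function of $\mathcal F_{g-1}$, $b$, and randomness independent of the plan. Given $\mathcal F_{g-1}$ and $b$, it is therefore independent of $\phi$.

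An active probe with bit 1 has mean risk $\frac12-\frac1{32h}$. Probe $k$ has bit 1 and stays active throughout with probability at least $(\frac12-f_k)_+$. Using (p3) and $w\tau=h^2$,

$$\mathbb E\sum_t\Big(\frac12-r_t(\phi[D])\Big)=\sum_{k\in A}\mathbb E\Big[w\,b(k)\sum_t\Big(\frac12-r_t(k)\Big)\Big]\ge\frac h{32}\sum_{k\in A}\Big(\frac12-f_k\Big)_+.\tag{7}$$

Since $f+(\frac12-f)_+\ge\frac12$, the sum of (6) and (7) is at least $nh/144$. Group $i$ thus contributes at least $H_iW_i/288=\sqrt{nW_iT_i}/288$.

These bounds are averages over the plan, so some realization of the plan attains their sum. Fix that realization and extend its sequence $\phi$ to a full list. This gives a fixed list and an environment with the required regret. ∎

### C. Proof of Lemma 3

**Part (i).** Run a knockout tournament on the $N$ servers until $n$ remain. In a stage with $2s$ survivors, pair them in index order and call the first member of each pair a probe. A fresh fair bit decides each pair, and the probe survives if the bit is 1. Divide the $s$ probes into $s/n$ trials.

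Let $\phi$ consist of one uniformly chosen final survivor, and let $\mathcal F_g=\sigma(b_1,\dots,b_g)$. Given all bits through the current stage, this server is uniform among the stage's $s$ winners. Hence (p3) holds with $w=1/s$. Each of the $\log(N/n)$ stages has score 1.

**Part (ii).** Let $M=N/4\ge2^q$. Reserve the following disjoint sets of servers:

- $q$ *guards* $e_1,\dots,e_q$;
- sets $C_1,\dots,C_q$ of $q$ *selectors* each;
- $2q$ *blocks* of $M/q$ servers each.

They fit because $q+q^2\le2^{q+1}\le N/2$.

*Paths.* The empty sequence is the path of depth 0. Let $\pi=(s_1,x_1,\dots,s_{\ell-1},x_{\ell-1})$ be a path of depth $\ell-1<q$. Take the first $q$ blocks that contain none of the $x_i$, and match them in order with the selectors in $C_\ell$. Their union is the *pool* $X(\pi)$, which has size $M$. The path extends to $(\pi,s_\ell,x_\ell)$ for any $x_\ell\in X(\pi)$, where $s_\ell$ is the selector matched with the block of $x_\ell$. There are $M^\ell$ paths of depth $\ell$.

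*Labels.* Independently for each path $\pi$ of depth less than $q$, generate a labeling $\beta_\pi:X(\pi)\to\{0,1\}^q$, one digit at a time. For digit $j$, pair in index order the servers that agree on the first $j-1$ digits. The first member of each pair is a *$j$-probe*. Its $j$th digit is a fresh fair bit, and its partner receives the complement.

Every label then occurs exactly $M/2^q$ times. The label of any fixed server is uniform on $\{0,1\}^q$.

*The hidden sequence.* Draw $u$ uniformly from $\{0,1\}^q$, independently of the labels. Build a path $\pi^*$ of depth $q$ by choosing, at each step, a uniform server among those with label $u$ in the current pool. The sequence $\phi$ consists of the guards $\{e_j:u_j=0\}$ in index order, followed by $\pi^*$. Its length is at most $3q$.

*Trials.* Process the levels in the decreasing order $\ell=q,q-1,\dots,1$. At level $\ell$, go through all paths $\pi$ of depth $\ell-1$ in a fixed order. For each path and each $j=1,\dots,q$, jam

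$$D=\{e_i:i\ne j\}\ \cup\ \{\text{entries of }\pi\}\ \cup\ C_\ell.$$

Divide the $M/2$ $j$-probes of $\beta_\pi$ into trials of $n$ probes. The bit of a probe is its $j$th digit, and $\mathcal F_g=\sigma(b_1,\dots,b_g)$.

We have $|D|\le4q$ and $D\cap X(\pi)=\emptyset$. Property (p2) and the measurability requirements in (p1) hold by construction.

*The server selected by $\phi$.* If $u_j=0$, then $\phi[D]=e_j$. If $u_j=1$, all guards in $\phi$ are jammed, and there are three cases.

1. The first difference between $\pi^*$ and $\pi$ is a selector $s_i^*\ne s_i$ with $i<\ell$. Since $D\cap C_i=\{s_i\}$, we get $\phi[D]=s_i^*$.
2. The first difference is $x_i^*\ne x_i$ with $i<\ell$. Then $x_i^*$ lies in the block of $x_i$. That block has no jammed server other than $x_i$, and it is disjoint from $X(\pi)$. Thus $\phi[D]=x_i^*\notin X(\pi)$.
3. The path $\pi^*$ begins with $\pi$. Then $s_\ell^*$ is jammed, and $\phi[D]=x_\ell^*\in X(\pi)$.

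In particular $\phi[D]$ always exists, which completes (p1).

For $k\in X(\pi)$, let $E_k$ be the event that $\pi^*$ begins with $\pi$ and $x_\ell^*=k$. On $E_k$ we have $u=\beta_\pi(k)$. For a probe $k$ of the current trial, the cases above therefore give

$$\mathbb 1(\phi[D]=k)=b(k)\,\mathbb 1(E_k).\tag{8}$$

*Verification of (p3).* Let $\pi_i$ be the prefix of $\pi$ of depth $i$. Given all labelings, the probability of $E_k$ is

$$2^{-q}\Big(\frac{2^q}M\Big)^{\ell}\ \prod_{i=1}^{\ell-1}\mathbb 1\big(\beta_{\pi_{i-1}}(x_i)=\beta_\pi(k)\big).$$

Let $\mathcal B$ be generated by the labelings of all paths of depth at least $\ell-1$. The labelings $\beta_{\pi_0},\dots,\beta_{\pi_{\ell-2}}$ are independent of each other and of $\mathcal B$. Given $\mathcal B$, the indicators above are thus independent with mean $2^{-q}$, and so

$$\mathbb P(E_k\mid\mathcal B)=M^{-\ell}.$$

Because the levels are processed in decreasing order, $\mathcal B$ determines the probes and bits of the current trial and of all earlier ones. Equation (8) and the tower property now give (p3) with $w=M^{-\ell}\ge N^{-q}$.

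Each pair $(\ell,j)$ contributes $M^{\ell-1}\cdot\frac M2\cdot M^{-\ell}=\frac12$ to the score. The total is $q^2/2$. ∎

### D. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we chain copies of a plan, following the removal idea of [2].

After a copy ends, add its hidden sequence to the filtration, and jam the entries of that sequence in all later trials. Run the next copy, with fresh randomness, on the first $N$ servers that are not permanently jammed. Concatenate the hidden sequences in order.

In a trial of copy $i$, all earlier sequences are jammed. By (p1), the concatenation then selects the same server as the $i$th sequence. So (p1)–(p3) are preserved, and the scores add.

Let $d'=\min\{d,\lfloor K/2\rfloor-1\}$, and let $N$ be the largest power of two not exceeding $K-d'$. Then $N\ge2$, $N>K/4$, and $d'+1\ge(d+1)/3$. Both chains below jam at most $d'$ servers, so $N$ servers remain for every copy.

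*First chain.* Let $n$ be the largest power of two not exceeding $\min\{m,N/2\}$, so that $n\ge m/8$. Chain $d'+1$ copies of Lemma 3(i). We have

$$\log(N/n)\ge\max\{1,\log(K/m)-2\}\ge\tfrac14\big(1+\log(K/m)\big).$$

The total score $W$ therefore satisfies

$$nW\ge m(d+1)\big(1+\log(K/m)\big)/96.\tag{9}$$

*Second chain.* Suppose $y\ge16$. Then $K\ge2^{16}$, $d'\ge y-1$, and $d'\ge(d+1)/4$. Let $q$ be the largest power of two not exceeding $y/8$. Then $q>y/16$, $4q\le d'$, and $2^{q+2}\le N$.

Let $n$ be the largest power of two not exceeding $\min\{m,N/8\}$, so that $n\ge m/32$. Chain $\nu=\lfloor d'/(4q)\rfloor\ge d'/(8q)$ copies of Lemma 3(ii). Copy $i$ jams at most $3q(i-1)+4q\le4qi\le d'$ servers, and

$$nW=n\nu q^2/2\ge2^{-15}m(d+1)y.\tag{10}$$

If $y<16$, the first chain already meets the bound in (10). By (1), (9) and (10), one of the chains has $nW\ge2^{-16}m(d+1)\Lambda$.

In both chains $W\le K^2$, so $W/w_{\min}^2\le K^{4+y/4}\le T$. Lemma 2 with a single group completes the proof. ∎

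### E. Proof of Theorem 3

*Upper bound.* The index $i(t)$ of the copy that handles slot $t$ is fixed before $a_t$ is drawn. Lemma 1 therefore applies to that copy in that slot. Telescope separately for each copy, as in the proof of Theorem 1.

There are at most $2\kappa$ copies. The initial potential of copy $i$ costs at most $(2^id+1)\ln K/(2^i\eta)\le2d\ln K/\eta$. Moreover $2^{i(t)}\le1+2|\mathcal D_t|/d$, so (as3) gives $\sum_t2^{i(t)}\le3T$. Hence

$$\mathrm{Reg}_T\le\frac{4\kappa d\ln K}\eta+3\eta mT=2\sqrt{12\kappa dmT\ln K}\le6\sqrt{\kappa dmT\log K}.$$

*Lower bound.* For $K<2^{16}$ the logarithms are bounded. The claim then follows from Theorem 2, since (as2) implies (as3).

For $K\ge2^{16}$, take the second chain of Appendix D, built for the peak budget $K-1$. Its parameters satisfy

$$n\ge\frac m{32},\qquad\frac{\log K}{16}<q\le\frac{\log K}8,\qquad\frac K{32}\le q\nu\le K.$$

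Treat each copy as a group, and allot to copy $i$

$$T_i=\Big\lfloor\frac{qdT}{4\kappa(qi+d)^2}\Big\rfloor$$

slots. The expression inside the floor is at least $T/K^4\ge K^{3+2q}$. So $T_i$ is at least half of that expression, and it meets the requirement of Lemma 2. Since $\sum_{i\ge1}q/(qi+d)^2\le1/d$, we also have $\sum_iT_i\le T$.

Put $S=\sum_{i=1}^\nu q/(qi+d)$. Comparison with an integral gives $S\le\ln(2K/d)\le\kappa$. The total jamming is thus at most

$$\sum_i4qi\,T_i\le dTS/\kappa\le dT,$$

so (as3) holds. In the other direction, $q+d\le2\sqrt{Kd}$ gives

$$S\ge\ln\Big(1+\frac{q\nu}{q+d}\Big)\ge\ln\Big(1+\frac{\sqrt{K/d}}{64}\Big)\ge\frac{\ln(1+\sqrt{K/d})}{64}\ge\frac{\ln(2K/d)}{192}.$$

Lemma 2 now yields

$$\mathrm{Reg}_T\ge\frac1{288}\sum_{i=1}^\nu\sqrt{\frac{nq^2T_i}2}\ge\frac S{288}\sqrt{\frac{nqdT}{16\kappa}}=\Omega\big(\sqrt{dmT\kappa\log K}\big).$$

Dividing the rate for $m$ by the rate for $m=K$ gives the claim about $\lambda^*$. ∎
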